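# Dimension-Free Guarantees for Sparse Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Cory-Wright reformulated ridge-regularized sparse portfolio selection as a saddle-point problem over supports of size $k$ among $n$ securities, and solved it by outer approximation. Their method is fast on market data, but its general guarantee is a bound of $\binom nk$ cuts. We strengthen the reformulation by one linear inequality, and analyze it when expected returns carry random noise. The analysis depends on a single number $\rho$, which compares the risk of a pair of securities with the noise level. For every $n$, $k$, ridge parameter and covariance matrix, the minimum and maximum can be exchanged with probability at least $e^{-\rho}$. Moreover, the strengthened method finds and certifies an optimal portfolio with $e^{O(1+\rho)}$ cuts in expectation. The first bound is sharp, and the second is optimal up to the constant in the exponent. Both concern long-only portfolios under a budget constraint. One further linear equation makes the problem hard, but with $m$ further constraints the relaxation still holds at most $k+2m+\rho$ securities on average.

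**Keywords:** sparse portfolio selection, outer approximation, perspective relaxation, smoothed analysis.

## 1. Introduction

In the model of Markowitz (1952), an investor divides a budget among $n$ securities with expected returns $\mu$ and covariance matrix $\Sigma$. Limiting the number of positions to $k<n$ makes the model NP-hard (Gao and Li 2013). Let $\sigma\ge0$ be the risk aversion, put $Q=\sigma\Sigma$, and let $\Delta$ be the unit simplex. Bertsimas and Cory-Wright (2022), henceforth BCW, study
$$
\mathrm{OPT}=\min_{x\in P,\ \|x\|_0\le k}\ h(x),\qquad h(x)=\tfrac12x^\top Qx+\tfrac1{2\gamma}\|x\|_2^2-\mu^\top x. \tag{1}
$$
Here $\gamma>0$, and $P=\{x\in\Delta: l\le Ax\le u\}$ has $m$ side constraints. We assume that (1) is feasible.

Write $Q=X^\top X$ and $\mathcal Z=\{z\in\{0,1\}^n:\mathbf 1^\top z\le k\}$. After a change of variables, the main theorem of BCW (their Theorem 1) reads
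$$
\mathrm{OPT}=\min_{z\in\mathcal Z}f(z),\qquad f(z)=\max_{\alpha,\ \lambda,\ \beta_l,\beta_u\ge0}\ \mathcal L(z;\alpha,\lambda,\beta_l,\beta_u), \tag{2}
$$
where
$$
\mathcal L=\lambda+\beta_l^\top l-\beta_u^\top u-\tfrac12\|\alpha\|_2^2-\tfrac\gamma2\sum_i z_i\big(\mu-X^\top\alpha+A^\top(\beta_l-\beta_u)+\lambda\mathbf 1\big)_{i,+}^2 .
$$
Each choice of multipliers gives a *cut*, that is, an affine minorant of $f$. Their Theorem 2 shows that exchanging the minimum and the maximum in (2) gives the value of the perspective relaxation
$$
\mathrm{REL}=\min_{x\in P}\Phi(x),\qquad \Phi(x)=\tfrac12x^\top Qx+\tfrac1\gamma R(x)-\mu^\top x,\qquad R(x)=\min_{z\in\operatorname{conv}\mathcal Z}\tfrac12\sum_i\frac{x_i^2}{z_i}. \tag{3}
$$

BCW bound the number of cuts needed to solve (2) by $\binom nk$. Apart from a diagonal special case, their condition for $\mathrm{OPT}=\mathrm{REL}$ can be checked only after solving (3). Yet without side constraints, their experiments need at most a few dozen cuts, even with thousands of securities. We prove guarantees that are likewise independent of the size of the problem.

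### 1.1. Problem Formulation and Main Contributions

Fix $\nu>0$ such that
$$
(\mathbf e_i-\mathbf e_j)^\top Q(\mathbf e_i-\mathbf e_j)\le2\nu\qquad\text{for all }i,j. \tag{4}
$$
Any positive $\nu\ge2\max_iQ_{ii}$ will do. Expected returns are estimated with error, which we model as follows.

**Assumption 1.** The vector $\mu$ has a density $p$ such that $p(\mu+v)\ge e^{-\varphi\mathbf 1^\top v}p(\mu)$ for all $\mu\in\mathbb R^n$ and $v\in\mathbb R^n_+$. We put $\rho=\varphi\nu$.

For example, $\mu$ may be an arbitrary vector plus independent exponential, Laplace or logistic errors of scale $1/\varphi$. Section 4.4 treats Gaussian errors. Nothing else in the problem is random, and $Q$ may be dense and of full rank.

We make three contributions.

1. **A stronger reformulation (Theorem 1).** For $m=0$ and every $\mu$, either (3) already solves (1), or the set $\mathcal Z$ in (2) can be replaced by a subset $\mathcal C$. This subset consists of the supports of size $k$ that satisfy one explicit inequality.
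2. **Dimension-free guarantees (Theorem 2).** For $m=0$, the minimum and maximum in (2) can be exchanged with probability at least $e^{-\rho}$, and $\mathbb E|\mathcal C|\le e^{O(1+\rho)}$. This replaces $\binom nk$ by a bound that does not depend on $n$, $k$, $\gamma$ or the rank of $Q$. For every $m$, the solution of (3) has at most $k+2m+\rho$ positions on average.
3. **Matching limits (Propositions 1–3).** The probability $e^{-\rho}$ is sharp, and $e^{\Omega(\rho)}$ cuts can be necessary. Under standard complexity hypotheses, no algorithm has a smaller order of growth in $\rho$, and the running time bound cannot extend to $m=1$.

### 1.2. The Guarantees of State-of-the-Art Approaches

Table 1 lists the closest results that we know of. Their settings differ, so the rows are not all directly comparable.

**Table 1.** Guarantees, by approach.

| Reference | Setting | Guarantee |
|---|---|---|
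| BCW | Problem (1), any data | At most $\binom nk$ cuts |
| Pilanci et al. (2015) | Regression, random design, planted signal | Relaxation exact with high probability |
| Askari et al. (2022); Yi and Li (2026) | Regression, rank $r$ | Relaxed solution with at most $k+r+2$, respectively $k+r-1$, nonzeros |
| Dey et al. (2021); Borst et al. (2023) | Linear binary programs, random matrix and objective | Polynomial tree size for fixed $m$ |
| Fattahi and Gómez (2026) | Banded $Q$, random linear term, no cardinality or budget constraint | Polynomial-size formulation, exact with high probability |
| This paper | Problem (1), $m=0$, any $Q$, noisy $\mu$ | Exact with probability at least $e^{-\rho}$; $e^{O(1+\rho)}$ expected cuts |

To our knowledge, no earlier result solves (1) exactly in expected polynomial time for arbitrary covariance matrices and unbounded $k$, even when $\rho$ is constant.

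### 1.3. Background and Literature Review

**Decomposition and perspective methods.** Outer approximation is due to Duran and Grossmann (1986), and Hijazi et al. (2014) showed that it can need exponentially many iterations. Relaxation (3) goes back to Frangioni and Gentile (2006). The function $2R$ is the squared $k$-support norm of Argyriou et al. (2012). Bertsimas et al. (2021) extend (2) to general logical constraints.

**Optimality-based reductions.** Atamtürk and Gómez (2020) and Wada et al. (2026) fix variables by comparing reduced costs with an optimality gap. Beck and Eldar (2013) study optimality under exchanges of coordinates. Xu et al. (2026) build coordinate-wise optimality conditions into mixed-integer formulations.

**Probabilistic analysis.** Counting the solutions of small reduced cost is a known technique for random knapsack and binary programs (Beier and Vöcking 2004, Dey et al. 2021). Shifting an exponentially perturbed objective is the idea behind the analysis of Kalai and Vempala (2005). Jacobians of perturbed optimization problems appear in Chaudhuri et al. (2011).

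**Connection to our approach.** Our inequality combines reduced costs with an exchange argument. The analysis then uses a feature of the budget constraint: raising the returns of all held securities by the same amount leaves the best weights on that support unchanged. An increase of $\nu/k$ turns an optimal portfolio into a solution of the relaxation. The $\ell_1$ norm of this shift is at most $\nu$, whatever $n$ and $k$ are.

### 1.4. Structure

- Section 2 describes the relaxation through a scalar threshold.
- Section 3 strengthens the reformulation and states the algorithm.
- Section 4 proves the performance guarantees.
- Section 5 gives the lower bounds, whose proofs are in Appendix A.

**Notation.** We write $\mathbf e_i$ for a unit vector, $\mathbf 1_S$ for the indicator vector of $S$, $\mathbb I$ for the identity matrix, and $x(S)=\sum_{i\in S}x_i$. We put $t_+=\max(t,0)$ and $0/0=0$. The space $L_G$ consists of the vectors supported on $G$ whose entries sum to zero. Finally, $\mathbb E[Y;\mathcal B]$ is the expectation of $Y$ times the indicator of the event $\mathcal B$.

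## 2. Equivalence Between the Relaxation and a Threshold Problem

For $\tau\ge0$, define
$$
R_\tau(x)=\tau-\tfrac k2\tau^2+\tfrac12\sum_i(x_i-\tau)_+^2 .
$$
Let $\Phi_\tau$ be $\Phi$ with $R_\tau$ in place of $R$. The next lemma is a form of the known formula for the $k$-support norm.

**Lemma 1.** *For $x\in\Delta$ we have $R(x)=\max_{0\le\tau\le1}R_\tau(x)\ge\frac12\|x\|_2^2$.*

*(i) If $\|x\|_0\le k$, then $R(x)=\frac12\|x\|_2^2$, and the $k$th largest entry of $x$ is a maximizer.*

*(ii) If $\|x\|_0>k$, the maximizer $\tau(x)$ is unique and positive, and $z_i=\min(1,x_i/\tau(x))$ attains the minimum in (3). The sets $T=\{i:x_i\ge\tau(x)\}$ and $F=\{i:0<x_i<\tau(x)\}$ satisfy $k-|F|<|T|\le k-1$.*

*Proof of Lemma 1.* For $z_i\in[0,1]$,
$$
\frac{x_i^2}{2z_i}+\frac{\tau^2z_i}2\ge\tau x_i+\tfrac12(x_i-\tau)_+^2,
$$
with equality at $z_i=\min(1,x_i/\tau)$ when $\tau>0$. Summing gives $R\ge R_\tau$, and $R_0(x)=\frac12\|x\|_2^2$. Part (i) follows by substitution, with $z$ the indicator of the support.

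In case (ii), the sum $\sum_i\min(1,x_i/\tau)$ equals $\|x\|_0$ for small $\tau$ and then decreases strictly to zero. It therefore equals $k$ at a unique point $\tau(x)\le1/k$, where $R=R_\tau$. This point is the only maximizer, because $\partial R_\tau/\partial\tau=\sum_i\min(x_i,\tau)-k\tau$. Finally, $|T|+z(F)=k$, and $F$ is nonempty because $\|x\|_0>k$. ∎

Thus $\Phi$ is convex, $\Phi\ge h$ on $\Delta$, and $\Phi=h$ at $k$-sparse points. For $m=0$, the optimality conditions involve a scalar $\theta$ and the *scores* $s=\mu-Qx-\theta\mathbf 1$:
$$
s_i=(x_i-\tau)_+/\gamma\quad\text{if }x_i>0,\qquad s_i\le0\quad\text{if }x_i=0. \tag{5}
$$

**Lemma 2.** *Let $m=0$ and $x\in\Delta$. If $R_\tau(x)=R(x)$ and (5) holds for some $\theta$, then $x$ minimizes $\Phi$. Conversely, if $x$ minimizes $\Phi$ and $\|x\|_0>k$, then (5) holds with $\tau=\tau(x)$ and a unique $\theta$.*

*Proof of Lemma 2.* Conditions (5) are the KKT conditions for minimizing the convex function $\Phi_\tau$ over $\Delta$. The first claim follows from $\Phi\ge\Phi_\tau$. For the second, the maximizer in Lemma 1 is unique, so Danskin's theorem shows that $\Phi$ and $\Phi_{\tau(x)}$ have the same directional derivatives at $x$. ∎

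We also need the dependence of (3) on $\mu$, for any $m$. For a set $T$ with $|T|<k$, put $\tau_T=x(T^c)/(k-|T|)$. The polyhedra on which $x_i\ge\tau_T\ge x_j$ for $i\in T$ and $j\notin T$ cover $\Delta$. On each of them, $R=\frac12\sum_{i\in T}x_i^2+\frac12(k-|T|)\tau_T^2$. Hence $R$ is piecewise linear-quadratic.

The conjugate of a convex piecewise linear-quadratic function is again piecewise linear-quadratic (Rockafellar and Wets 1998, Theorem 11.14). So the finite convex function $V(\mu)=-\mathrm{REL}$ is quadratic on each open *cell* of some finite arrangement of hyperplanes. We call $\mu$ *generic* if it lies in a cell. Almost every $\mu$ is generic. For such $\mu$, Problem (3) has the unique solution $\bar x=\nabla V(\mu)$. This solution is affine on each cell, with derivative $H=\nabla^2V\succeq0$.

## 3. A Strengthened Cutting-Plane Method

Throughout this section, $m=0$ and $\mu$ is arbitrary.

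### 3.1. A Valid Inequality for Optimal Supports

We first show that an optimal portfolio solves the relaxation once the other securities are slightly penalized.

**Lemma 3.** *Let $x$ solve (1), let $S$ be its support, and let $\tau\le1/k$ be its $k$th largest entry. Then*
$$
\Phi(y)+\nu\tau\,y(S^c)\ge h(x)\qquad\text{for all }y\in\Delta .
$$
*If $|S|<k$, then $x$ minimizes $h$ over $\Delta$.*

*Proof of Lemma 3.* If $|S|<k$, every segment from $x$ to a vertex of $\Delta$ is feasible for (1). So $x$ minimizes $h$ over $\Delta$, and the inequality follows from $\Phi\ge h$.

Now let $|S|=k$. Choose $i$ with $x_i=\tau$, and choose $\theta$ so that $s_i=0$. Optimality of $x$ on its support gives $s_r=(x_r-\tau)/\gamma$ for $r\in S$. For $j\notin S$, the portfolio $x'=x+\tau(\mathbf e_j-\mathbf e_i)$ is $k$-sparse and has the same norm as $x$. By (4),
$$
0\le h(x')-h(x)\le-\tau s_j+\nu\tau^2 .
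$$
Hence $s_j\le\nu\tau$. So (5) holds with $\mu-\nu\tau\mathbf 1_{S^c}$ in place of $\mu$, and Lemmas 1(i) and 2 complete the proof. ∎

**Theorem 1.** *Let $m=0$, and let $\bar x$ solve (3). If $\|\bar x\|_0\le k$, then $\bar x$ solves (1). Otherwise, let $U$ be the support of $\bar x$, let $\bar s$ be its scores, and let $\mathcal C$ be the set of $z\in\{0,1\}^n$ with $\mathbf 1^\top z=k$ and*
$$
\sum_{j\notin U}|\bar s_j|\,z_j\ \le\ \sum_{i\in U}\bar x_i\Big(\nu-\frac k2\bar s_i\Big)(1-z_i). \tag{6}
$$
*Then $\mathcal C$ contains the support vector of every optimal portfolio, and therefore*
$$
\mathrm{OPT}=\min_{z\in\mathcal C}\ \max_{\alpha,\lambda}\ \mathcal L(z;\alpha,\lambda). \tag{7}
$$
*In both cases, $0\le\mathrm{OPT}-\mathrm{REL}\le\nu/k$.*

**Remark 1.** Inequality (6) needs no incumbent solution, and $\gamma$ enters it only through $\bar x$ and $\bar s$. It charges an outside security its full score $|\bar s_j|$. A cut from (2) sees only the positive part of a multiplier, so it cannot distinguish a poor security from a very poor one.

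*Proof of Theorem 1.* The first claim holds because $\Phi=h$ at $k$-sparse points. The bound on the gap is Lemma 3 with $y=\bar x$.

Suppose that $\|\bar x\|_0>k$, and take $x,S,\tau$ as in Lemma 3. If $|S|<k$, then $h(\bar x)\le\Phi(\bar x)\le\Phi(x)=\min_\Delta h$. Strict convexity of $h$ would give $\bar x=x$, a contradiction. Thus $|S|=k$ and $\tau>0$.

Put $\bar\tau=\tau(\bar x)$. We have $h(x)\ge\Phi_{\bar\tau}(x)$ and $\Phi(\bar x)=\Phi_{\bar\tau}(\bar x)$. Linearizing the term $\frac12x^\top Qx$ at $\bar x$ gives
$$
h(x)-\Phi(\bar x)\ge\sum_iD_i,\qquad D_i=\frac{(x_i-\bar\tau)_+^2-(\bar x_i-\bar\tau)_+^2}{2\gamma}-\bar s_i(x_i-\bar x_i).
$$
By (5), these terms satisfy the following bounds.

- For $i\in U\cap S$, convexity gives $D_i\ge0$.
- For $i\in U\setminus S$, we have $D_i=\bar s_i\big(\bar x_i-\frac12(\bar x_i-\bar\tau)_+\big)\ge\frac12\bar s_i\bar x_i\ge0$.
- For $j\notin U$, we have $D_j\ge|\bar s_j|x_j$, which is at least $\tau|\bar s_j|$ when $j\in S$.

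Together with Lemma 3 at $y=\bar x$, they yield
$$
\tau\sum_{j\in S\setminus U}|\bar s_j|+\frac12\sum_{i\in U\setminus S}\bar s_i\bar x_i\ \le\ \nu\tau\sum_{i\in U\setminus S}\bar x_i .
$$
Dividing by $\tau$ and using $1/\tau\ge k$ gives (6) for $z=\mathbf 1_S$. Equation (7) now follows from (2). ∎

### 3.2. The Method

**Algorithm 1** (outer approximation over $\mathcal C$).

1. Solve (3). If $\bar x$ is $k$-sparse, return it.
2. Otherwise, form (6) and choose $z\in\mathcal C$.
3. Solve the inner problem of (7) at $z$, and record $f(z)$ and the resulting cut.
4. Let $z$ minimize the maximum of the recorded cuts over $\mathcal C$. If this minimum equals the best recorded value of $f$, return the corresponding portfolio. Otherwise, go to Step 3.

Let $N=|\mathcal C|$, and put $N=0$ if the algorithm stops at Step 1. A repeated support triggers the stopping rule. So the algorithm returns an optimal portfolio after at most $N$ cuts.

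Integer master problems can also be avoided. A partial assignment extends to a point of $\mathcal C$ exactly when its greedy completion satisfies (6). Depth-first search therefore lists $\mathcal C$ with $\mathrm{poly}(n)$ operations per point, and we can evaluate $f$ at each point.

## 4. Bounding the Performance of the Cutting-Plane Method

We now state our main result.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 1, the following statements hold for all $n>k\ge1$, $\gamma>0$ and $Q\succeq0$.*

*(a) If $m=0$, the minimum and maximum in (2) can be exchanged with probability at least $e^{-\rho}$:*
$$
\mathbb P(\mathrm{OPT}=\mathrm{REL})\ge e^{-\rho}.
$$

*(b) For every $m$, the solution $\bar x$ of (3) is almost surely unique, lies in $P$, and satisfies $h(\bar x)\le\mathrm{OPT}$. For every $\Lambda>0$,*
$$
\mathbb E\,(1+\Lambda)^{(\|\bar x\|_0-k-2m)_+}\le e^{\Lambda\rho}.
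$$
*In particular, $\mathbb E\|\bar x\|_0\le k+2m+\rho$.*

*(c) If $m=0$, then $\mathbb EN\le e^{C(1+\rho)}$. Hence Algorithm 1 generates at most $e^{C(1+\rho)}$ cuts in expectation.*

**Remark 2.** By (c) and Section 3.2, we can solve (1) exactly with one second-order cone program and an expected $e^{C(1+\rho)}$ convex quadratic programs in $k$ variables. The remaining work is an expected $e^{C(1+\rho)}\mathrm{poly}(n)$ arithmetic operations. These counts are polynomial whenever $\rho=O(\log n)$. The constant $C$ given by our proof is very large, so (c) is a statement about growth rates.

**Remark 3.** The theorem also covers the problem without a ridge term when $Q\succ0$. It suffices to move $\lambda_{\min}(Q)\mathbb I$ from $Q$ into the ridge term, which preserves (4).

### 4.1. Exchanging the Minimum and the Maximum

*Proof of Theorem 2(a).* For $|S|\le k$, let $\mathcal O_S$ be the set of $\mu$ for which (1) has a solution with support exactly $S$. Define $\mathcal R_S$ in the same way for (3). These sets are semialgebraic, and the $\mathcal O_S$ cover $\mathbb R^n$. The $\mathcal R_S$ are disjoint outside the nongeneric null set, and $\mathrm{OPT}=\mathrm{REL}$ on each of them.

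Take $\mu\in\mathcal O_S$, with solution $x$. Adding $\frac\nu k\mathbf 1_S$ to $\mu$ changes $\Phi(y)$ into $\Phi(y)+\frac\nu ky(S^c)-\frac\nu k$. By Lemma 3, $x$ minimizes this function. Hence $\mathcal O_S+\frac\nu k\mathbf 1_S\subseteq\mathcal R_S$. The entries of the shift sum to at most $\nu$, so Assumption 1 gives
$$
\mathbb P(\mathrm{OPT}=\mathrm{REL})\ge\sum_S\mathbb P(\mathcal R_S)\ge e^{-\rho}\sum_S\mathbb P(\mathcal O_S)\ge e^{-\rho}.\qquad∎
$$

### 4.2. The Support of the Relaxed Solution

We now use shifts that expand volume. Assumption 1 limits how much expansion can occur on average.

**Lemma 4.** *Let $K\subset\mathbb R^n_+$ be a polytope on which $\mathbf 1^\top v\le b$. Let $\pi$ be the Euclidean projection onto $K$, and let $c>0$. For generic $\mu$, let $\Pi$ be the orthogonal projector onto the direction space of the smallest face of $K$ that contains $\pi(c\bar x)$. Then $\det(\mathbb I+c\Pi H)\ge1$, and*
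$$
\mathbb E\det(\mathbb I+c\Pi H)\le e^{\varphi b}.
$$

*Proof of Lemma 4.* The determinant equals $\det(\mathbb I+c\Pi H\Pi)$, which is at least 1. For generic $\mu$, define $\Psi(\mu)=\mu+v$, where $v=\pi(c\bar x(\mu))$.

We claim that $\Psi$ is injective. If $\Psi(\mu)=\Psi(\mu')$, then $v-v'=\mu'-\mu$. Projections are firmly nonexpansive and $\nabla V$ is monotone, so
$$
\|v-v'\|_2^2\le c\,(v-v')^\top(\bar x-\bar x')=-c\,(\mu-\mu')^\top(\bar x-\bar x')\le0 .
$$
Hence $v=v'$ and $\mu=\mu'$.

Partition the generic vectors according to their cell and the face of $K$. On each part, $\pi$ acts as the projection onto the affine hull of that face. So $\Psi$ agrees there with an affine map whose linear part is $\mathbb I+c\Pi H$. Changing variables on each part gives
$$
1\ge\int p(\Psi(\mu))\det(\mathbb I+c\Pi H)\,d\mu\ge e^{-\varphi b}\,\mathbb E\det(\mathbb I+c\Pi H).\qquad∎
$$

Let $\mathcal B$ be the event that $\mu$ is generic and $\|\bar x\|_0>k$. On $\mathcal B$, put $\bar\tau=\tau(\bar x)$, and split the support $U$ of $\bar x$ into $T$ and $F$ as in Lemma 1.

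**Lemma 5.** *In the setting of Lemma 4, let $\mu\in\mathcal B$. Suppose that either $G\subseteq F$ and $\eta=0$, or $G\subseteq T$ and $\eta=1/\gamma$. If $L\subseteq L_G\cap\ker A\cap\operatorname{range}\Pi$ is a subspace of dimension $d\ge1$, then*
$$
\det(\mathbb I+c\Pi H)\ge\Big(1+\frac{c}{\eta+\nu(|G|-1)/d}\Big)^d .
$$

*Proof of Lemma 5.* Let $y\in L$ be small, so that $\bar x+y\in P$. Let $\bar z$ attain $R(\bar x)$ as in Lemma 1. We bound $R(\bar x+y)$ by choosing a feasible $z$ in (3).

- If $G\subseteq F$, the choice $\bar z+y/\bar\tau$ gives $R(\bar x+y)\le R(\bar x)$.
- If $G\subseteq T$, the choice $\bar z$ gives $R(\bar x+y)\le R(\bar x)+\bar x^\top y+\frac12\|y\|_2^2$.

In both cases, $\Phi(\bar x+y)-\Phi(\bar x)$ is at most a linear function of $y$ plus $\frac12y^\top(Q+\eta\mathbb I)y$. The linear function vanishes on $L$, because $\bar x$ is a minimizer.

Let the columns of $\Gamma$ be an orthonormal basis of $L$. For $\epsilon>0$, put $D=\Gamma^\top(Q+\eta\mathbb I)\Gamma+\epsilon\mathbb I$. For small $w$, the feasible point $\bar x+\Gamma D^{-1}w$ shows that
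$$
V(\mu+\Gamma w)\ge V(\mu)+\bar x^\top\Gamma w+\tfrac12w^\top D^{-1}w .
$$
Therefore $\Gamma^\top H\Gamma\succeq D^{-1}$. Since $L\subseteq\operatorname{range}\Pi$,
$$
\det(\mathbb I+c\Pi H)\ge\det(\mathbb I+c\,\Gamma^\top H\Gamma)\ge\det(\mathbb I+cD^{-1})\ge\Big(1+\frac{cd}{\operatorname{tr}D}\Big)^d .
$$
The last step uses the convexity of $t\mapsto\log(1+c/t)$.

The projector onto $L_G$ is $\frac1{2|G|}\sum_{i,j\in G}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$. So (4) gives $\operatorname{tr}D\le\nu(|G|-1)+(\eta+\epsilon)d$. Now let $\epsilon\to0$. ∎

*Proof of Theorem 2(b).* Uniqueness was shown in Section 2, and $h(\bar x)\le\Phi(\bar x)\le\mathrm{OPT}$.

Apply Lemma 4 with $K=\Lambda\nu\Delta$ and $b=c=\Lambda\nu$. Then $\operatorname{range}\Pi=L_U$. On $\mathcal B$, put $d=|F|-1-m$. If $d>m$, choose a $d$-dimensional subspace of $L_F\cap\ker A$. Lemma 5 and the inequality $1+\Lambda t\ge(1+\Lambda)^t$ for $t\in[0,1]$ give
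$$
\det(\mathbb I+c\Pi H)\ge\Big(1+\frac{\Lambda d}{d+m}\Big)^d\ge(1+\Lambda)^{d^2/(d+m)}\ge(1+\Lambda)^{d-m}.
$$
In every other case, the determinant is at least 1. Setting $F=\emptyset$ outside $\mathcal B$, we obtain
$$
\mathbb E\,(1+\Lambda)^{(|F|-1-2m)_+}\le e^{\Lambda\rho}. \tag{8}
$$
On $\mathcal B$ we have $\|\bar x\|_0\le k-1+|F|$, which proves the moment bound. The bound on the mean follows by letting $\Lambda\to0$. ∎

### 4.3. The Number of Cuts

Let $m=0$. Inequality (6) has many solutions only if many scores are close to zero. We show that this is unlikely, first for securities in $U$ and then for those outside it. On $\mathcal B$, define
$$
a_i=\frac{k\bar s_i}{2\nu}\ge0\quad(i\in U),\qquad M_t=|\{i\in U:a_i\le t\}|,\qquad Y=\sum_{i\in U}e^{-a_i}.
$$

**Lemma 6.** *For each $\xi\ge1$ there is a constant $C_\xi$, depending only on $\xi$, such that $\mathbb E[e^{\xi Y/3};\mathcal B]\le e^{C_\xi(1+\rho)}$.*

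*Proof of Lemma 6.* Put $\Lambda=2e^{5\xi}$, fix an integer $t\ge1$, and put $W=2\gamma\nu t/k$. By (5),
$$
M_t=|F|+|B|,\qquad\text{where }B=\{i\in T:\bar x_i\le\bar\tau+W\}.
$$
Let $\mathcal E_q$ be the event that $\mathcal B$ holds and $|B|=q\ge4|F|$. It is empty unless $8\le q<k$. We claim that
$$
\mathbb P(\mathcal E_q)\le(1+\Lambda/2)^{1-q}e^{8\Lambda\rho t}. \tag{9}
$$

*Case $\gamma\nu\ge1$.* Take $K=\Lambda\nu\Delta$ and $b=c=\Lambda\nu$. On $\mathcal E_q$, apply Lemma 5 with $G=B$ and $L=L_B$. The determinant is at least
$$
\Big(1+\frac{\Lambda\nu}{1/\gamma+\nu}\Big)^{q-1}\ge(1+\Lambda/2)^{q-1}.
$$
Lemma 4 now gives (9).

*Case $\gamma\nu<1$.* Take
$$
K=\frac{4\Lambda W}\gamma\,\{v\in[0,1]^n:\mathbf 1^\top v=k-q/2\},\qquad c=\frac\Lambda\gamma,\qquad b=8\Lambda\nu t .
$$
Then $\pi(c\bar x)=(4\Lambda W/\gamma)\,v$, where $v_i$ is $(\bar x_i-\vartheta)/(4W)$ clipped to $[0,1]$, and $\vartheta$ is such that $\mathbf 1^\top v=k-q/2$. On $\mathcal E_q$ we can locate $\vartheta$.

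- If $\vartheta\ge\bar\tau$, then $v$ vanishes outside $T$ and is at most $1/4$ on $B$. So $\mathbf 1^\top v\le|T|-3q/4<k-q/2$.
- If $\vartheta\le\bar\tau-3W$, then $v$ equals 1 on $T\setminus B$ and is at least $3/4$ on $B$. So $\mathbf 1^\top v\ge|T|-q/4>k-|F|-q/4\ge k-q/2$.

Both are impossible, so $\bar\tau-3W<\vartheta<\bar\tau$. Consequently $0<v_i<1$ on $B$, and $L_B\subseteq\operatorname{range}\Pi$. By Lemma 5, the determinant is at least
$$
\Big(1+\frac\Lambda{1+\gamma\nu}\Big)^{q-1}\ge(1+\Lambda/2)^{q-1}.
$$
Lemma 4 again gives (9).

On $\mathcal E_q$ we have $M_t\le5q/4$. On the rest of $\mathcal B$ we have $M_t\le5|F|$. By (8) and (9),
$$
\mathbb E[e^{\xi M_t};\mathcal B]\le(1+\Lambda)e^{\Lambda\rho}+\sum_{q\ge1}e^{5\xi q/4}(1+\Lambda/2)^{1-q}e^{8\Lambda\rho t}\le2(1+\Lambda)e^{8\Lambda\rho t}.
$$

Finally, $Y\le\sum_{t\ge1}e^{1-t}M_t$ and $\sum_{t\ge1}te^{1-t}<3$. Hence $Y/3\le\sum_t\omega_tM_t/t$, where $\omega$ is the probability vector proportional to $te^{1-t}$. Two applications of Jensen's inequality give
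$$
\mathbb E[e^{\xi Y/3};\mathcal B]\le\sum_t\omega_t\,\mathbb E[e^{\xi M_t};\mathcal B]^{1/t}\le2(1+\Lambda)e^{8\Lambda\rho}.\qquad∎
$$

**Lemma 7.** *On $\mathcal B$, put $\kappa=|U|/\nu+11\varphi$, and put $y_j=e^{\kappa\bar s_j}\in(0,1]$ for $j\notin U$. Then*
$$
\mathbb E\Big[\prod_{j\notin U}(1+y_j)^2;\mathcal B\Big]\le e^{7\rho}.
$$

*Proof of Lemma 7.* Fix $U$ with $|U|>k$, and put $\delta=7/\kappa$. Let $\Omega_U$ be the set of generic $\mu$ for which $\bar x$ has support $U$. It is a union of cells, because a nonnegative affine function on an open cell is either identically zero or positive. On $\Omega_U$, define
$$
\Psi(\mu)_i=\mu_i+\delta\quad(i\in U),\qquad\Psi(\mu)_j=\mu_j+\delta y_j\quad(j\notin U).
$$

Replacing $\mu$ by $\Psi(\mu)$ adds $-\delta+\delta\sum_{j\notin U}(1-y_j)x_j$ to $\Phi(x)$. The sum is nonnegative and vanishes at $\bar x$, so $\bar x$ remains the unique minimizer. In particular, the images $\Psi(\Omega_U)$ are disjoint for different $U$.

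The map $\Psi$ is injective. Indeed, $\Psi(\mu)$ determines $\bar x$ and $\mu_U$, and hence also $\theta=\mu_i-(Q\bar x)_i$ for any $i\in F$. With these fixed, $\Psi(\mu)_j$ is strictly increasing in $\mu_j$.

On $\Omega_U$, the rows of $H$ outside $U$ vanish, and by symmetry so do the columns. Thus $\bar x$ is locally independent of $\mu_j$ for $j\notin U$. The threshold $\tau(\bar x)$ is continuous, so an index in $F$ stays in $F$ locally. Hence $\theta$ is locally affine and independent of those $\mu_j$ as well. It follows that $\Psi$ is smooth, with a triangular derivative of determinant $\prod_{j\notin U}(1+7y_j)$. By Assumption 1,
$$
\mathbb P(\Psi(\Omega_U))\ge\mathbb E\Big[e^{-\varphi\delta|U|}\prod_{j\notin U}(1+7y_j)e^{-\varphi\delta y_j};\Omega_U\Big].
$$

We have $\varphi\delta|U|\le7\rho$ and $\varphi\delta\le7/11<\ln2$. For $y\in[0,1]$, we also have $2^y\le1+y$ and $(1+y)^3\le1+7y$. So the integrand is at least $e^{-7\rho}\prod_{j\notin U}(1+y_j)^2$. Summing over $U$ proves the lemma. ∎

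*Proof of Theorem 2(c).* Almost surely, $N=0$ outside $\mathcal B$. On $\mathcal B$, a point $z\in\mathcal C$ is determined by the two sets
$$
O=\{i\in U:z_i=0\},\qquad J=\{j\notin U:z_j=1\}.
$$
Inequality (6) reads
$$
\sum_{j\in J}|\bar s_j|\le\nu\sum_{i\in O}\bar x_i(1-a_i). \tag{10}
$$

Put $x^\circ=\bar\tau+2\gamma\nu/k$. By (5), an index $i\in U$ has $a_i\le1$ exactly when $\bar x_i\le x^\circ$. This has two consequences.

First, $\bar x_i(1-a_i)\le x^\circ(1-a_i)$ for every $i\in U$. So (10) implies $\sum_{i\in O}(1-a_i)\ge0$. The number of possible sets $O$ is therefore at most
$$
\sum_{O\subseteq U}\exp\Big(\sum_{i\in O}(1-a_i)\Big)=\prod_{i\in U}(1+e^{1-a_i})\le e^{3Y}.
$$

Second, the indices with $a_i\le1$ carry the $M_1$ smallest positive weights of $\bar x$. Their total weight is at most $M_1/|U|$, so (10) implies $\sum_{j\in J}|\bar s_j|\le\nu M_1/|U|$. The number of possible sets $J$ is therefore at most
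$$
e^{\kappa\nu M_1/|U|}\prod_{j\notin U}(1+y_j)\le e^{3Y+11\rho}\prod_{j\notin U}(1+y_j),
$$
where we used $M_1\le|U|$ and $M_1\le3Y$.

Multiplying the two counts gives $N\le e^{6Y+11\rho}\prod_{j\notin U}(1+y_j)$. The Cauchy–Schwarz inequality, Lemma 6 with $\xi=36$, and Lemma 7 now yield
$$
\mathbb EN\le e^{11\rho}\,e^{C_{36}(1+\rho)/2}\,e^{7\rho/2}.\qquad∎
$$

### 4.4. Gaussian Returns

Gaussian densities violate Assumption 1 in their upper tails. Following the Laplace–Gaussian comparison of Dadush and Huiberts (2020), we replace these tails by exponential ones.

**Corollary 1.** *Let $m=0$ and $\mu\sim\mathcal N(\mu^0,\varsigma^2\mathbb I)$, with $\mu^0$ arbitrary. Put $\rho=\nu\sqrt{2\ln n}/\varsigma$. Then*
$$
\mathbb P(\mathrm{OPT}\ne\mathrm{REL})\le\tfrac32\rho\qquad\text{and}\qquad\mathbb EN\le\tfrac32e^{C(1+\rho)}.
$$
*In particular, $\mathbb EN\le n^{o(1)}$ when $\nu/\varsigma$ is bounded.*

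*Proof of Corollary 1.* Put $a=\sqrt{2\ln n}$. Let $g(t)=t^2/2$ for $t\le a$, and $g(t)=at-a^2/2$ for $t>a$. Then $g'\le a$ and $g(t)\le t^2/2$. The density $p$ proportional to $\prod_i\exp(-g((\mu_i-\mu_i^0)/\varsigma))$ satisfies Assumption 1 with $\varphi=a/\varsigma$. Moreover,
$$
I:=\frac1{\sqrt{2\pi}}\int e^{-g(t)}\,dt\le1+\frac1{na\sqrt{2\pi}} .
$$
So the Gaussian density is at most $I^np\le\frac32p$ everywhere. Now apply Theorem 2 to $p$, and use $1-e^{-\rho}\le\rho$. ∎

## 5. The Limits of the Guarantees

In this section, the $\mu_i$ are independent exponential variables of rate $\varphi$, unless stated otherwise. We first show that Theorem 2(a) is sharp for every $n$ and $k$.

**Proposition 1.** *Let $m=0$ and $Q=\nu\mathbb I$. Then $\mathbb P(\mathrm{OPT}=\mathrm{REL})\to e^{-\rho}$ as $\gamma\to0$. If instead $\mu=0$, then $\mathrm{OPT}-\mathrm{REL}=\frac\nu2\big(\frac1k-\frac1n\big)$ for every $\gamma$.*

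The second statement shows that the gap bound in Theorem 1 is tight up to a factor of 2. It also shows that strong regularization need not close the gap, contrary to a remark in Section 4.2 of the arXiv version of BCW.

Next, the exponential dependence in Theorem 2(c) is necessary, however the cuts are chosen.

**Proposition 2.** *Let $m=0$, $n=8k$, $Q=\nu\mathbb I$ and $\rho=40k$, with $\gamma$ arbitrary. The smallest number of cuts whose maximum is at least $\mathrm{OPT}$ on $\mathcal C$ has expectation at least $e^{\rho/200}$.*

Finally, we consider arbitrary algorithms, which may read the digits of $\mu$ on demand and must output an optimal support. We use the randomized Gap Exponential Time Hypothesis (Dinur 2016, Manurangsi and Raghavendra 2017). Through linear-size reductions (Papadimitriou and Yannakakis 1991), it implies the following statement.

**(H)** There are $\epsilon,\delta\in(0,1)$ and $d\ge1$ for which no randomized $O(2^{\delta n})$-time algorithm solves the following problem. Given a graph of maximum degree at most $d$ on $n=3k$ vertices, distinguish whether its independence number is at least $k$ or at most $(1-\epsilon)k$.

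**Proposition 3.** *(i) Under (H), there is $c>0$ such that no algorithm solves all instances of (1) with $m=0$ in expected time $e^{c\rho}$ times a polynomial in the input length.*

*(ii) Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm solves all instances with $m=1$, $Q=0$ and $\rho=1$ in expected polynomial time.*

### 5.1. Summary of Findings

Without side constraints, the single ratio $\rho$ controls both the exactness of the relaxation and the cost of solving the strengthened reformulation. This holds for every number of securities, sparsity level, ridge parameter and covariance rank. Two questions remain open. One is the best constant in Theorem 2(c). The other is whether a similar bound holds for outer approximation without inequality (6).

## Appendix A. Omitted Proofs

We use two facts. First, $R\ge R_{1/k}\ge1/(2k)$ on $\Delta$, with $R(x)=1/(2k)$ when all entries of $x$ are at most $1/k$. Second, if $x\in\Delta$ is supported in a $k$-set $S$, then $\|x\|_2^2=1/k+\|x-\mathbf 1_S/k\|_2^2$.

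### A.1. Proof of Proposition 1

Fix $\mu$ with distinct entries. An optimal portfolio $x$ is supported in the set $S$ of the $k$ largest returns, and it tends to $\mathbf 1_S/k$ as $\gamma\to0$. Let $i$ and $j$ index the $k$th and $(k+1)$st largest returns.

Move a small weight $\epsilon$ from $i$ to $j$. The choice $z_i=1-\epsilon/x_i$, $z_j=\epsilon/x_i$ shows that $R$ does not increase. Hence $\Phi$ changes by at most $\epsilon(\mu_i-\mu_j-\nu x_i)+O(\epsilon^2)$.

If $\mathrm{OPT}=\mathrm{REL}$, then $x$ minimizes $\Phi$, so $\mu_i-\mu_j\ge\nu x_i$. The spacing $\mu_i-\mu_j$ is exponential with rate $k\varphi$. By Fatou's lemma,
$$
\limsup_{\gamma\to0}\mathbb P(\mathrm{OPT}=\mathrm{REL})\le\mathbb P(\mu_i-\mu_j\ge\nu/k)=e^{-\rho}.
$$
Theorem 2(a) gives the matching lower bound.

For $\mu=0$, we have $\mathrm{OPT}=(\nu+1/\gamma)/(2k)$. The point $\mathbf 1/n$ minimizes both $\|x\|_2^2$ and $R$, so $\mathrm{REL}=\nu/(2n)+1/(2\gamma k)$. ∎

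### A.2. Proof of Proposition 2

With probability $(1-e^{-5})^{8k}\ge0.94^k$, all returns lie in $[0,\nu/n)$. Assume that this event occurs, and let $\hat\mu$ be the average return.

The point $\bar x_i=1/n+(\mu_i-\hat\mu)/\nu$ has entries in $(0,1/k)$. It minimizes both $R$ and $\frac\nu2\|x\|_2^2-\mu^\top x$ over $\Delta$, so it is the solution of (3). Thus $U$ contains every index and $\bar s=0$. It follows that $\mathcal C$ contains every $k$-set. Also,
$$
\mathrm{OPT}>\frac1{2\gamma k}+\frac\nu{2k}-\frac\nu{8k}=\frac1{2\gamma k}+\frac{3\nu}{8k}.
$$

Suppose that two $k$-sets share at most $k/2$ elements, and let $z$ be the midpoint of their indicator vectors. The point $x=z/k$ has $\sum_ix_i^2/z_i=1/k$ and $\|x\|_2^2\le3/(4k)$. By weak duality,
$$
f(z)\le\frac1{2\gamma k}+\frac{3\nu}{8k}<\mathrm{OPT}.
$$
So no cut is at least $\mathrm{OPT}$ at both sets.

The fraction of $k$-sets that share more than $k/2$ elements with a given one is at most $2^k(k/n)^{k/2}=2^{-k/2}$. Hence at least $2^{k/2}$ cuts are needed on this event. The expectation is at least $(0.94\sqrt2)^k\ge e^{k/5}=e^{\rho/200}$. ∎

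### A.3. Proof of Proposition 3

In both parts, we sample the digits of $\mu$ on demand and stop the algorithm after ten times the bound on its expected running time. We then extend its output to a $k$-set $S$.

*(i)* Given a graph as in (H), let $Q$ be $d\,\mathbb I$ plus its adjacency matrix. Then $Q\succeq0$, $\|Q\|_2\le2d$, and (4) holds with $\nu=d$. Put
$$
\varphi=\frac{100n}\epsilon,\qquad\gamma=\frac\epsilon{5k(2d+1)^2},\qquad b=\frac1{2\gamma k}+\frac d{2k}.
$$
With probability at least $0.8$, the algorithm finishes and $\mathbf 1^\top\mu\le\epsilon/10$. Let $x$ be an optimal portfolio supported in $S$. Put $x^\circ=\mathbf 1_S/k$, and let $E(S)$ be the set of edges inside $S$. Then
$$
h(x)\ge h(x^\circ)+(Qx^\circ-\mu)^\top(x-x^\circ)+\frac{\|x-x^\circ\|_2^2}{2\gamma}\ge h(x^\circ)-\frac\gamma2(2d+1)^2\ge b+\frac{|E(S)|}{k^2}-\frac\epsilon{5k}.
$$
If the graph has an independent set of size $k$, then $\mathrm{OPT}\le b$, and hence $|E(S)|\le\epsilon k/5$. Deleting one endpoint of each edge leaves an independent set larger than $(1-\epsilon)k$. This distinguishes the two cases in (H). Since $\rho=100dn/\epsilon$, a sufficiently small $c$ contradicts (H).

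*(ii)* Given a nonzero $a\in\mathbb Z^n$ and integers $t$ and $k\ge2$, it is NP-complete to decide whether some $k$-set has $a(S)=t$. We may assume that $\min_ia_i\le t/k\le\max_ia_i$. Impose the side constraint $a^\top x=t/k$, which is then feasible, and put
$$
Q=0,\qquad\nu=\varphi=1,\qquad\gamma=\frac1{40nk^2\|a\|_2^2}.
$$
With probability at least $0.8$, the algorithm finishes and $\mathbf 1^\top\mu\le10n$. If a suitable $k$-set exists, then $\mathrm{OPT}\le1/(2\gamma k)$.

If $a(S)\ne t$, every feasible $x$ supported in $S$ has $\|x-\mathbf 1_S/k\|_2\ge1/(k\|a\|_2)$. Such an $x$ satisfies $h(x)\ge1/(2\gamma k)+20n-10n$, so it is not optimal. Thus the output satisfies $a(S)=t$ whenever a solution exists, which gives $\mathrm{NP}=\mathrm{RP}$. ∎
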